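\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{DEF}{Definition}
\newtheorem{OBS}{Observation}
\newtheorem{THE}{Theorem}
\newtheorem{LEM}{Lemma}

\newcommand{\rem}{\mathbin{\bot}}
\newcommand{\cro}{\ast_c}
\newcommand{\meo}{\dotplus}
\newcommand{\best}{\mathrm{best}}
\newcommand{\cn}{\mathrm{Cn}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\N}{\mathcal{N}}

\begin{document}

\title{\textbf{Relational choice contraction and choice revision on belief bases}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\footnotesize
\noindent
On belief sets, the supplementary AGM postulates identify the partial meet contractions that are guided by a transitive preference relation. We solve the corresponding problem for belief bases in a countable propositional language, with sentences or finite choice sets as inputs. On finite bases, one supplementary postulate suffices: a version of conjunctive factoring for cycles of at most four sentences. On arbitrary bases, we give finite axiomatizations of both transitively relational contraction and transitively, maximizingly relational contraction. For the second class it is enough to quantify over sentences and finite sets of sentences. For the first, we prove that no countable set of such postulates can suffice. As an application we characterize, among the internal choice revisions with finite inputs, those that are transitively relational.
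\end{abstract}

\section{Introduction}

In choice contraction \cite{FH94} an agent has to give up at least one sentence from a given set, and in choice revision she has to accept at least one. Zhang \cite{Zhang18b} constructed choice revision on belief bases, i.e.\ sets of sentences that need not be logically closed, by combining contraction with an operation called partial expansion. Both steps use arbitrary selection functions, so the agent's selections on different occasions need not cohere. He left open what happens when these selections are made according to a preference relation.

For contraction of belief sets the answer is a central result of the AGM theory \cite{AGM85}. A partial meet contraction is \textit{transitively relational} if and only if it satisfies the two supplementary postulates, or equivalently \textit{conjunctive factoring}:
\[
K\div(\varphi\wedge\psi)\ \text{ is one of }\ K\div\varphi,\quad K\div\psi,\quad (K\div\varphi)\cap(K\div\psi).
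\]
On belief bases this theorem fails. Moreover, it now matters whether the relation is \textit{maximizing}, i.e.\ whether it prefers every set to its proper subsets \cite{Hansson93b,Hansson99}. Choice contraction by a finite set is contraction by its conjunction. Thus Zhang's question contains a more basic one: what are the supplementary postulates for partial meet contraction on belief bases?

To our knowledge this has not been answered, with or without the maximizing condition, even for finite bases. The closest results are the following. Hansson \cite{Hansson93a} characterized base contraction with unconstrained selection functions. In \cite{Hansson93b} he characterized several classes of operators on belief sets that are generated from some finite base, including relational ones. There the base is constructed in the proof and only the logical closures of the outcomes are prescribed, whereas here the base and the outcomes are given. Ribeiro \cite{Ribeiro24} characterized base contractions satisfying the supplementary AGM postulates by means of relations on models, and Ferm\'e, Garapa and Reis \cite{FGR17} characterized contractions based on ensconcements, which are orderings of sentences. These constructions are different from maximization over remainders. The connection between relational contraction and revealed preference, on which we rely, was developed for belief sets by Rott \cite{Rott93}.

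There are two obstacles. First, one remainder of a base can be properly included in another. Two such remainders never compete, and the union of two remainder sets need not be a remainder set. In such situations one normally has to exclude preference cycles of every length \cite{Richter66,DP15}. Secondly, the operator displays only the intersection of the selected remainders, and from this intersection one cannot tell which remainders were selected.

We overcome both obstacles and obtain the following results, for a countable propositional language and finite inputs.
\begin{enumerate}
\item On finite bases, the transitively, maximizingly relational contractions are the partial meet contractions satisfying \textit{cyclic factoring}, which extends conjunctive factoring from two sentences to cycles of at most four. A restricted form of this postulate characterizes the transitively relational contractions, and there four cannot be replaced by three (Theorem \ref{finite} and Example 1).
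\item On arbitrary bases, each of the two classes is characterized by adding one postulate in the spirit of relevance (Theorems \ref{tr} and \ref{tmr}).
\item In the maximizing case the added postulate quantifies only over sentences and finite sets. In the other case it quantifies over possibly infinite sets, and this is unavoidable: in classical logic there is a base whose transitively relational contractions do not form a Borel set (Theorem \ref{borel}).
\item An internal choice revision is transitively relational if and only if its associated contraction satisfies our postulates and the revision satisfies a loop condition (Theorem \ref{revision}). The length of these loops cannot be bounded.
\end{enumerate}

Section \ref{prelim} fixes notation, and Section \ref{tools} provides two tools. Section \ref{contraction} treats contraction, Section \ref{choicerevision} treats choice revision, and Section \ref{conclusions} concludes. The theorems are proved in the appendix.

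\section{Preliminaries}\label{prelim}

The language $\mathcal{L}$ is built from variables $p_0,p_1,\ldots$ with the truth-functional connectives, and $\top$ is a tautology. $\cn$ is a consequence operation that is supraclassical, compact and has the deduction property. In examples it is classical consequence. We write $X\vdash\varphi$ for $\varphi\in\cn(X)$, and call $\varphi$ \textit{proper} iff $\emptyset\nvdash\varphi$. The symbol $\subset$ denotes proper inclusion. For finite $F$, $\&F$ is the conjunction of $F$, and $F\to\varphi$ abbreviates $\&F\to\varphi$. Thus
\begin{equation}\label{logic}
\begin{aligned}
X\vdash\varphi\wedge\psi &\ \text{ iff }\ X\vdash\varphi\text{ and }X\vdash\psi,\\
X\vdash F\to\varphi &\ \text{ iff }\ X\cup F\vdash\varphi.
\end{aligned}
\end{equation}

A \textit{belief base} is any set $K\subseteq\mathcal{L}$, consistent or not. The \textit{remainder set} $K\rem\varphi$ consists of the maximal subsets of $K$ that do not imply $\varphi$. Every subset of $K$ that does not imply $\varphi$ is included in a member of $K\rem\varphi$. This is the \textit{upper bound property} \cite{AM81}. A \textit{remainder} of $K$ is a member of some $K\rem\varphi$, and a \textit{menu} is a non-empty remainder set, i.e.\ a set $K\rem\varphi$ with $\varphi$ proper.

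A \textit{selection function} $\gamma$ assigns to a base $K$ and a non-empty family $\mathbb{Y}$ of sets a non-empty subfamily $\gamma(K,\mathbb{Y})$, and $\gamma(K,\emptyset)=\{K\}$. A \textit{partial meet contraction} on $K$ is an operator of the form $K\div\varphi=\bigcap\gamma(K,K\rem\varphi)$.

\begin{THE}[\cite{Hansson93a}]\label{hansson}
An operator $\div$ on $K$ is a partial meet contraction iff it satisfies:
\begin{enumerate}
\item[] $K\div\varphi\subseteq K$ (\textbf{inclusion}).
\item[] If $\varphi$ is proper, then $K\div\varphi\nvdash\varphi$ (\textbf{success}).
\item[] If $\varphi$ and $\psi$ are implied by the same subsets of $K$, then $K\div\varphi=K\div\psi$ (\textbf{uniformity}).
\item[] If $\beta\in K\setminus(K\div\varphi)$, then there is $K'$ with $K\div\varphi\subseteq K'\subseteq K$, $K'\nvdash\varphi$ and $K'\cup\{\beta\}\vdash\varphi$ (\textbf{relevance}).
\end{enumerate}
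\end{THE}

\textit{Choice contraction} is defined by $K\div_cA=\bigcap\gamma(K,K\angle A)$, where $K\angle A$ consists of the maximal subsets of $K$ that do not imply all members of $A$ \cite{FH94,Zhang18b}. For finite $A$ we have $K\angle A=K\rem\&A$. So choice contraction with finite inputs is partial meet contraction by $\&A$, and we use the sentential notation throughout.

For a relation $\geq$, with strict part $>$, let
\[
\best(\mathbb{Y})=\{X\in\mathbb{Y}\mid X\geq Y\text{ for all }Y\in\mathbb{Y}\}.
\]

\begin{DEF}[\cite{AGM85,Hansson99}]
A partial meet contraction on $K$ is transitively relational (TR) iff it is generated by a selection function $\gamma$ for which there is a transitive relation $\geq$ on the remainders of $K$ such that $\gamma(K,\R)=\best(\R)$ for every menu $\R$. It is transitively, maximizingly relational (TMR) iff $\geq$ can also be chosen so that $X\subset Y$ implies $Y>X$.\footnote{Relations on all subsets of $K$ give the same classes. A transitive maximizing relation on remainders, which we may take to be reflexive, extends to one on all subsets: put $X$ weakly above $Y$ iff $X\supseteq Y$, or $X\supseteq X'\geq Y'\supseteq Y$ for some remainders $X',Y'$.}
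\end{DEF}

\section{Tools for comparing remainders}\label{tools}

We first record how new menus are obtained from given ones.

\begin{OBS}\label{menus}
Let $K$ be a belief base.
\begin{enumerate}
\item $K\rem(\varphi\wedge\psi)$ consists of the maximal members of $(K\rem\varphi)\cup(K\rem\psi)$.
\item If $F\subseteq K$ is finite, then $K\rem(F\to\varphi)=\{X\in K\rem\varphi\mid F\subseteq X\}$.
\item If $X$ belongs to a menu $\R$ and $E\subseteq K$ is finite, then there is a menu $\PP$ with $X\in\PP\subseteq\R$ such that $Y\cap E=X\cap E$ for all $Y\in\PP$.
\end{enumerate}
\end{OBS}

\begin{proof}[Proof for Observation \ref{menus}:]
\textit{1.} This follows from (\ref{logic}) and the upper bound property.

\textit{2.} By (\ref{logic}), the left side consists of the maximal $X\subseteq K$ with $X\cup F\nvdash\varphi$. Each such $X$ includes $F$, and for sets including $F$ the condition reads $X\nvdash\varphi$.

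\textit{3.} Let $\R=K\rem\varphi$. By compactness there is a finite $F$ with $X\cap E\subseteq F\subseteq X$ such that $F\cup\{\beta\}\vdash\varphi$ for all $\beta\in E\setminus X$. Take $\PP=K\rem(F\to\varphi)$.
\end{proof}

\begin{DEF}
$\varphi$ and $\psi$ are compatible (in $K$) iff $K\rem(\varphi\wedge\psi)=(K\rem\varphi)\cup(K\rem\psi)$.
\end{DEF}

Equivalently, no remainder for one of the sentences is properly included in a remainder for the other. Compatibility depends only on the base and the logic.

The next observation explains why short cycles suffice. Its last step is the well-known fact that the incomparability graph of a partial order has no induced cycle of length five or more \cite{Gallai67}. Indices along a cycle of length $n$ are always read modulo $n$.

\begin{OBS}\label{cycles}
Let $(V,<)$ be a strict partial order. Let $\succeq$ be a relation that holds only between distinct incomparable elements, and holds in at least one direction between any two such elements. Call a step $x\succeq y$ strict iff $y\succeq x$ fails. If no $\succeq$-cycle of length three or four has a strict step, then no $\succeq$-cycle has one.
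\end{OBS}

\begin{proof}[Proof for Observation \ref{cycles}:]
Suppose $x_0\succeq x_1\succeq\cdots\succeq x_{n-1}\succeq x_0$ is a shortest cycle with a strict step. Its vertices are distinct and $n\geq5$. Suppose two non-adjacent vertices $x_i,x_j$ are incomparable, named so that the arc from $x_i$ to $x_j$ has a strict step. If $x_j\succeq x_i$, this step closes that arc. Otherwise $x_i\succeq x_j$ is strict and closes the other arc. Either case contradicts minimality. Hence all non-adjacent vertices are comparable.

An element that is comparable with two incomparable elements is below both or above both. So $x_i<x_{i+2}$ implies $x_i<x_{i+3}$, which in turn implies $x_{i+1}<x_{i+3}$. Reversing $<$ if necessary, assume $x_0<x_2$. Then $x_i<x_{i+2}$ for all $i$, whence $x_0<x_2<\cdots<x_{2n}=x_0$, a contradiction.
\end{proof}

\section{Characterizing relational choice contraction}\label{contraction}

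\subsection{Finite bases}

Consider the following condition on a cycle of sentences $\varphi_0,\ldots,\varphi_{n-1}$:
\begin{enumerate}
\item[] If $K\div(\varphi_i\wedge\varphi_{i+1})\neq K\div\varphi_{i+1}$ for every $i$, then
\[
K\div(\varphi_i\wedge\varphi_{i+1})=(K\div\varphi_i)\cap(K\div\varphi_{i+1})
\]
for every $i$ (\textbf{$n$-factoring}).
\end{enumerate}
The antecedent reveals that each sentence is at least as easy to give up as the next. In a cycle they must then be equally easy to give up, which is what the consequent expresses. Given uniformity, $2$-factoring is exactly conjunctive factoring.

\begin{DEF}
$\div$ satisfies \textbf{cyclic factoring} iff $n$-factoring holds for $n=2,3,4$ and all sentences. It satisfies \textbf{restricted cyclic factoring} iff $n$-factoring holds for $n=2,3,4$ whenever $\varphi_i$ and $\varphi_{i+1}$ are compatible for every $i$.
\end{DEF}

\begin{THE}[Representation theorem for finite bases]\label{finite}
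Let $K$ be finite.
\begin{enumerate}
\item $\div$ is a TR contraction on $K$ iff it satisfies inclusion, success, uniformity, relevance and restricted cyclic factoring.
\item $\div$ is a TMR contraction on $K$ iff it satisfies inclusion, success, uniformity, relevance and cyclic factoring.
\end{enumerate}
\end{THE}

The following examples show that cycles of length four are needed in the first part, that the two classes differ, and that finiteness cannot be dropped.

\begin{enumerate}
\item[] \textbf{Example 1}: Let $K$ consist of $a=p\vee r$, $a'=(p\wedge q)\vee r$, $b=\neg p\vee r$ and $b'=(\neg p\wedge q)\vee r$, where $p,q,r$ are distinct variables. The remainders are $K$, $X_0=\{a\}$, $X_1=\{b\}$, $X_2=\{a,a'\}$ and $X_3=\{b,b'\}$. The menus are their singletons and the four pairs $\{X_i,X_{i+1}\}$. Select $X_i$ from $\{X_i,X_{i+1}\}$. The remainder sets of pairwise compatible sentences lie within a single menu, where the selection follows a linear order. So restricted $2$- and $3$-factoring hold. Restricted $4$-factoring fails for sentences with $K\rem\varphi_i=\{X_i\}$.

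\item[] \textbf{Example 2}: On the same base, the order $K>X_0>X_1>X_2>X_3$ gives a TR contraction. Any transitive relation generating it has $X_0>X_1>X_2$. Since $X_0\subset X_2$, it is not TMR.

\item[] \textbf{Example 3}: Let $K=\{a_n\mid n\geq0\}$, where $a_n=\neg p_0\wedge\cdots\wedge\neg p_{n-1}\wedge p_n$. The remainders are the sets $\{a_n\}$. From a finite menu select the member with the largest index, and from an infinite menu select everything. Then $K\div(\varphi\wedge\psi)=K\div\psi$ whenever the supremum of the indices in $K\rem\psi$ is at least that in $K\rem\varphi$. So $n$-factoring holds vacuously for every $n$. But the operator is not TR: it forces $\{a_{n+1}\}>\{a_n\}$ for all $n$, so the menu of all remainders has no best member.
\end{enumerate}

\subsection{Arbitrary bases}

On an infinite base the postulates must also guarantee that best remainders exist. Relevance says that each loss is accounted for by some remainder. We require in addition that this remainder fits the agent's behaviour on other occasions.

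\begin{DEF}
$X\in K\rem\varphi$ is stable for $\varphi$ iff the following holds whenever $X\in K\rem\psi$ and $\beta\in K\setminus(K\div\psi)$: if all members of $K\rem\psi$ that lack $\beta$ belong to $K\rem\varphi$, then $K\div\psi\subseteq X$ and $\beta\notin K\div\varphi$.
\end{DEF}

To see the idea, suppose that $X$ is a best way of giving up $\varphi$. In the situation described, $X$ is available for $\psi$, and some best way of giving up $\psi$ lacks $\beta$ and is available for $\varphi$. The two are then equally good, so each is best on both occasions. Note that stability is defined from the operator, without reference to a selection function or a relation.

\begin{THE}[Representation theorem for TR contraction]\label{tr}
Let $K$ be any belief base. $\div$ is a TR contraction on $K$ iff it satisfies inclusion, success, uniformity, restricted cyclic factoring and:
\begin{enumerate}
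\item[] If $\beta\in K\setminus(K\div\varphi)$, then $\beta\notin X$ for some $X$ that is stable for $\varphi$ (\textbf{stable relevance}).
\end{enumerate}
\end{THE}

In the maximizing case, finite pieces of remainders are enough.

\begin{THE}[Representation theorem for TMR contraction]\label{tmr}
Let $K$ be any belief base in the countable language $\mathcal{L}$. $\div$ is a TMR contraction on $K$ iff it satisfies inclusion, success, uniformity, relevance, cyclic factoring and:
\begin{enumerate}
\item[] If $K\div(\varphi\wedge\psi)\neq K\div\psi$, then there is a finite $F\subseteq K$ with $F\vdash\psi$ and $F\nvdash\varphi$ such that, for $\varphi'=F\to\varphi$ and all $\chi$,
\[
K\div(\varphi\wedge\chi)\ \subseteq\ K\div(\varphi'\wedge\chi)\ \subseteq\ (K\div(\varphi\wedge\chi))\cup(K\div\varphi')
\]
(\textbf{grounding}).
\end{enumerate}
\end{THE}

By Observation \ref{menus}, to give up $F\to\varphi$ is to give up $\varphi$ while protecting $F$. Grounding concerns the case where the option of giving up $\varphi$ instead of $\psi$ makes a difference. It says that some finite ground for $\psi$ can then be protected at no cost. In no context does the protection cause an additional loss, and it saves only sentences that belong to $K\div\varphi'$.

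The same results hold for \textit{package contraction} \cite{Hansson93a}, which removes all members of the input. For sets $A$ and $B$, let $X\vdash A$ mean that $X$ implies some member of $A$, and put $A\wedge B=\{\varphi\wedge\psi\mid\varphi\in A,\psi\in B\}$ and $F\to A=\{F\to\varphi\mid\varphi\in A\}$.

\begin{OBS}\label{package}
With these readings, Theorems \ref{finite} and \ref{tr} hold for package contraction with arbitrary inputs, and Theorem \ref{tmr} holds for package contraction with finite inputs.
\end{OBS}

\begin{proof}[Proof for Observation \ref{package}:]
The proofs of these theorems and of Observation \ref{menus} use only the following facts about inputs: $\vdash$ is monotonic and compact on the left, (\ref{logic}) holds, there is an improper input, and (for Theorem \ref{tmr}) there are countably many inputs. All of these remain true.
\end{proof}

\subsection{The limits of elementary postulates}

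Call a postulate \textit{elementary} iff it is built, by connectives and by quantifiers over sentences and finite sets of sentences, from statements $\beta\in K\div\varphi$ and from arbitrary conditions that do not involve $\div$. Inclusion, uniformity, grounding and both forms of cyclic factoring are elementary. By compactness, success and relevance can also be written in this form: in relevance one can take $K'=(K\div\varphi)\cup F$ with $F$ finite. So Theorem \ref{tmr} is an elementary axiomatization, and stable relevance is the only non-elementary postulate in Theorem \ref{tr}.

Identify an operator on $K$ with the set $\{(\varphi,\beta)\mid\beta\in K\div\varphi\}$, a point of the product space $2^{\mathcal{L}\times\mathcal{L}}$.

\begin{THE}\label{borel}
Let $\cn$ be classical consequence. There is a belief base $K$ such that the set of TR contractions on $K$ is not Borel. Consequently, no countable set of elementary postulates characterizes the TR contractions on $K$.
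\end{THE}

For non-characterizability results about other constructions, obtained by combinatorial and finite model-theoretic methods, see \cite{BenNaim06,TY14}.

\section{Characterizing relational choice revision}\label{choicerevision}

All inputs in this section are finite sets, and operators are defined on all bases. We recall the construction from \cite{Zhang18b}. The \textit{partial sum set} is
\[
K\bowtie A=\{X\mid K\subseteq X\subseteq K\cup A\text{ and }X\cap A\neq\emptyset\}.
\]
A \textit{partial expansion} has the form $K\meo A=\bigcup\gamma(K,K\bowtie A)$. It is \textit{consistency-preserving} iff $K\meo A$ is consistent whenever some member of $K\bowtie A$ is. An \textit{internal choice revision} has the form
\begin{equation}\label{levi}
K\cro A=\bigl(K\div\neg{\textstyle\bigvee}A\bigr)\meo A,
\end{equation}
where $\div$ is a partial meet contraction on each base and $\meo$ is a consistency-preserving partial expansion.\footnote{In \cite{Zhang18b} the first step is choice contraction by a negation set $n(A)$. For finite $A$, $K\angle n(A)=K\rem\neg\bigvee A$.}

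\begin{DEF}
An internal choice revision is transitively relational iff it has a presentation (\ref{levi}) such that, for every $K$, $\div$ is TR on $K$ and there is a transitive relation with $\gamma(K,K\bowtie A)=\best(K\bowtie A)$ for all non-empty $A$. It is transitively relational with maximizing contraction iff, moreover, $\div$ is TMR on every $K$.
\end{DEF}

Call a non-empty $A$ \textit{harmless} for $K$ iff some member of $A$ is consistent with $K$ or all members of $A$ are contradictions. The revision determines its contraction step completely, and its expansion step on harmless inputs.

\begin{OBS}\label{recover}
If (\ref{levi}) holds, then $K\div\varphi=K\cap(K\cro\{\neg\varphi\})$ for all $K$ and $\varphi$. If $A$ is harmless for $K$, then $K\cro A=K\meo A$. Every non-empty $A$ is harmless for $K\div\neg\bigvee A$.
\end{OBS}

\begin{proof}[Proof for Observation \ref{recover}:]
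We have $K\cro\{\neg\varphi\}=(K\div\varphi)\cup\{\neg\varphi\}$. Since $X\nvdash\varphi$ implies $X\cup\{\neg\varphi\}\nvdash\varphi$, it follows from $\neg\varphi\in K$ that $\neg\varphi\in K\div\varphi$. This gives the first claim. The second holds because $K\div\neg\bigvee A=K$ for harmless $A$. The third follows from success.
\end{proof}

Postulates for internal choice revision on consistent bases are given in \cite{Zhang18b}. The next theorem supplies the supplementary ones.

\begin{THE}[Representation theorem for relational internal choice revision]\label{revision}
Let $\cro$ be an internal choice revision with finite inputs, and let $K\div\varphi=K\cap(K\cro\{\neg\varphi\})$.
\begin{enumerate}
\item $\cro$ is transitively relational iff, for every $K$, $\div$ satisfies restricted cyclic factoring and stable relevance, and $\cro$ satisfies, for all $n$:
\begin{enumerate}
\item[] If $A_0,\ldots,A_{n-1}$ are harmless for $K$ and $K\cro A_{i+1}\in K\bowtie A_i$ for every $i$, then $K\cro A_0=\cdots=K\cro A_{n-1}$ (\textbf{$\cro$-loop}).
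\end{enumerate}
\item $\cro$ is transitively relational with maximizing contraction iff, for every $K$, $\div$ satisfies cyclic factoring and grounding, and $\cro$ satisfies $\cro$-loop.
\end{enumerate}
\end{THE}

$\cro$-loop is a relative of the loop rule of \cite{KLM90}, and of strong reciprocity for choice revision based on descriptor revision \cite{Zhang18a}. Indeed, the proof shows that the expansion step can always be performed by directly selecting the greatest candidate in a linear order. In \cite{Zhang18a} loops reduce to length two. Here no universal condition on a bounded number of values of $\cro$ can replace $\cro$-loop.

\begin{OBS}\label{unbounded}
Let $\cn$ be classical consequence and $n\geq3$. There is an internal choice revision that is not transitively relational, but agrees on any $n-1$ arguments $(K,A)$ with a transitively relational one that has the same contraction step.
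\end{OBS}

\begin{proof}[Proof for Observation \ref{unbounded}:]
Let $\div$ select all remainders, so that it is TR. For $K\neq\emptyset$, expand according to a fixed linear order that puts consistent sets above inconsistent ones. For $K=\emptyset$, arrange the finite sets in four blocks. From the top, these are: the consistent sets not in the next two blocks; the sets $\{p_i\}$ with $i<n$; the sets $A_i=\{p_i,p_{i+1}\}$, with indices modulo $n$; and the inconsistent sets. Fix linear orders within the first, third and fourth blocks. For $j<n$, order the second block by $\{p_{j+1}\}>\{p_{j+2}\}>\cdots>\{p_j\}$, and let $\meo_j$ be the resulting expansion.

The value $\emptyset\meo_jA$ depends on $j$ only if $A$ includes no non-empty set of the first block and $A\cap\{p_0,\ldots,p_{n-1}\}=A_i$ for some $i$. In that case put $\emptyset\meo A=\{p_i\}$, which equals $\emptyset\meo_jA$ for all $j\neq i$. On all other arguments let $\meo$ take the common value of the $\meo_j$. The revision generated by $\div$ and $\meo$ violates $\cro$-loop for $K=\emptyset$ and $A_0,\ldots,A_{n-1}$. On any one argument it differs from the revision generated by $\div$ and $\meo_j$ for at most one $j$.
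\end{proof}

\section{Conclusions}\label{conclusions}

On belief bases, the role of the supplementary AGM postulates is taken over by factoring along cycles of length at most four. For finite bases nothing else is needed. For infinite bases one further postulate secures the existence of best remainders. It can be elementary when the relation is maximizing, and in general it cannot be elementary otherwise. These results also answer the question of \cite{Zhang18b} about relational constraints in the case of transitive relations and internal choice revision with finite inputs.

We have not treated external choice revision, choice contraction of infinite bases by infinite sets, or relations that are not transitive. We also leave open whether Theorem \ref{tmr} holds for uncountable languages. The proofs of Theorems \ref{finite} and \ref{tr} do not use countability.

\section*{Appendix: proofs}

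When $K$ is fixed we write $c(\varphi)$ for $K\div\varphi$. Uniformity lets us replace inputs by equivalent ones, and we do so without comment. By uniformity and the upper bound property, $c(\varphi)$ depends only on $\R=K\rem\varphi$, so we also write $c(\R)$. Inclusion, success and either form of relevance imply that $c(\varphi)=K$ for improper $\varphi$, and that for every menu $\R$
\begin{equation}\label{between}
\textstyle\bigcap\R\subseteq c(\R)\subseteq X\quad\text{for some }X\in\R.
\end{equation}

The relation generating a TR or TMR contraction may be assumed to be a total preorder. Indeed, add the diagonal and extend the induced partial order of equivalence classes to a linear order. This preserves weak and strict comparisons, and hence every non-empty set $\best(\R)$. For proper $\varphi$ we then write $B(\varphi)=\best(K\rem\varphi)$, and $r(\varphi)$ for the equivalence class of the members of $B(\varphi)$.

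\begin{LEM}\label{sound}
Let $\div$ be generated by a total preorder $\geq$, and let $\varphi,\psi$ be proper.
\begin{enumerate}
\item If $\geq$ is maximizing, then $B(\varphi)$ is the set of best elements among all remainders that do not imply $\varphi$.
\item If $\varphi,\psi$ are compatible or $\geq$ is maximizing, then $B(\varphi\wedge\psi)$ is $B(\varphi)$, $B(\psi)$ or $B(\varphi)\cup B(\psi)$ according as $r(\varphi)$ is greater than, less than or equal to $r(\psi)$.
\item $\div$ satisfies restricted cyclic factoring. If $\geq$ is maximizing, it satisfies cyclic factoring.
\end{enumerate}
\end{LEM}

\begin{proof}[Proof for Lemma \ref{sound}:]
\textit{1.} A remainder that does not imply $\varphi$ either belongs to $K\rem\varphi$ or is properly included in, and hence strictly below, a member of $K\rem\varphi$.

\textit{2.} The family maximized for $\varphi\wedge\psi$ is the union of the families maximized for $\varphi$ and $\psi$, by compatibility or by part 1 and (\ref{logic}).

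\textit{3.} The antecedent of $n$-factoring implies that every $\varphi_i$ is proper. By part 2 it then implies $r(\varphi_i)\geq r(\varphi_{i+1})$ for all $i$. So all these classes are equal, and part 2 gives the consequent.
\end{proof}

\begin{proof}[Proof for Theorem \ref{finite}:]
\textit{From left to right:} Use Theorem \ref{hansson} and Lemma \ref{sound}.

\textit{From right to left:} We prove both parts together. For each remainder $X$ choose $\varphi$ with $X\in K\rem\varphi$, and put $\delta_X=X\to\varphi$. By Observation \ref{menus}, $K\rem\delta_X=\{X\}$, and every non-empty set of pairwise incomparable remainders is a menu. By (\ref{between}), $c(\delta_X)=X$.

Call two distinct remainders \textit{eligible} if they are incomparable under inclusion (for part 1), or unconditionally (for part 2). For eligible $X,Y$ put
\[
X\succeq Y\quad\text{iff}\quad c(\delta_X\wedge\delta_Y)\neq Y.
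\]
This holds in at least one direction, and $X\succeq Y$ is strict iff $c(\delta_X\wedge\delta_Y)=X$. If $X\subset Y$, then $K\rem(\delta_X\wedge\delta_Y)=\{Y\}$, so in part 2 $Y\succeq X$ holds strictly. Consequently, in both parts a strict step $X\succeq Y$ has $X\not\subseteq Y$, and so $c(\delta_X\wedge\delta_Y)\neq X\cap Y$. The respective factoring postulate therefore excludes strict steps from cycles of length three and four. Apply Observation \ref{cycles}, with the order $\subset$ in part 1 and the empty order in part 2. No cycle has a strict step, so the reflexive transitive closure $\geq$ of $\succeq$ agrees with $\succeq$ on eligible pairs. It is total on every menu, and maximizing in part 2.

We show $c(\R)=\bigcap\best(\R)$ by induction on the size of $\R$. For one member this is (\ref{between}), and for two it follows from $2$-factoring. Suppose $\R$ has at least three members. Take any $X\in\best(\R)$ and distinct $Y,Z\in\R\setminus\{X\}$. By induction, both $c(\R\setminus\{Y\})$ and $c(\R\setminus\{Z\})$ lie between $\bigcap\best(\R)$ and $X$. Sentences with these two menus are compatible, and their conjunction has the menu $\R$. By $2$-factoring, $c(\R)$ lies between the same bounds. As $X\in\best(\R)$ was arbitrary, the claim follows.
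\end{proof}

\begin{proof}[Proof for Theorem \ref{tr}:]
\textit{From left to right:} By Theorem \ref{hansson} and Lemma \ref{sound}, it suffices to show that every $X\in B(\varphi)$ is stable for $\varphi$. Let $\psi$ and $\beta$ satisfy the hypotheses in the definition of stability. Some $Y\in B(\psi)$ lacks $\beta$, so $Y\in K\rem\varphi$. Then $X\geq Y\geq X$, whence $X\in B(\psi)$ and $Y\in B(\varphi)$. Thus $c(\psi)\subseteq X$ and $\beta\notin c(\varphi)$.

\textit{From right to left:} Stability for $\varphi$ depends only on $K\rem\varphi$. Let $s(\R)$ be the set of stable members of the menu $\R$. We first show that
\begin{equation}\label{stablemeet}
s(\R)\neq\emptyset\quad\text{and}\quad c(\R)=\textstyle\bigcap s(\R).
\end{equation}
If $c(\R)=K$, then $\R=\{K\}$. This is the only menu containing $K$, so $K$ is vacuously stable. If $c(\R)\neq K$, stable relevance gives $s(\R)\neq\emptyset$ and $\bigcap s(\R)\subseteq c(\R)$. Taking $\psi=\varphi$ in the definition of stability gives the converse inclusion.

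Say that $(\alpha,\beta)$ \textit{separates} a menu $\PP$ from a menu $\Q$ iff $\alpha$ belongs to all members of $\PP$ and to none of $\Q$, while $\beta$ belongs to all members of $\Q$ and to none of $\PP$. Sentences with these menus are then compatible, and $\PP\cup\Q$ is a menu. For separated menus put $\PP\succeq\Q$ iff $s(\PP\cup\Q)$ meets $\PP$. This holds in at least one direction. Write $\succ$ for the strict part. By (\ref{stablemeet}), for any separating pair,
\[
\PP\succeq\Q\ \text{ iff }\ \beta\notin c(\PP\cup\Q),\qquad
\PP\succ\Q\ \text{ iff }\ \alpha\in c(\PP\cup\Q).
\]

\textit{Claim 1. No $\succeq$-cycle of length three or four has a strict step.}

By (\ref{between}), $\beta\in c(\Q)$ and $\alpha\notin c(\Q)$. So $\PP\succeq\Q$ implies $c(\PP\cup\Q)\neq c(\Q)$, and $\PP\succ\Q$ implies $c(\PP\cup\Q)\neq c(\PP)\cap c(\Q)$. Now apply restricted cyclic factoring.

\textit{Claim 2. Let $X\in s(\R)$, $X\in\PP$ and $\Q\subseteq\R$, and let $(\alpha,\beta)$ separate $\PP$ from $\Q$. Then $\PP\succeq\Q$. If $\alpha\in c(\R)$, then $\PP\succ\Q$.}

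If $\PP\succ\Q$ there is nothing to prove. Otherwise $\alpha\notin c(\PP\cup\Q)$, and all members of $\PP\cup\Q$ that lack $\alpha$ belong to $\R$. Stability gives $\alpha\notin c(\R)$ and $c(\PP\cup\Q)\subseteq X$. Since $\beta\notin X$, we get $\PP\succeq\Q$.

\textit{Claim 3. Let $X\in s(\R)$, $X\in\PP\subseteq\R$ and $X\in\Q$, and let $(\alpha,\beta)$ separate both $\PP$ and $\Q$ from a menu $\N$. Then $\PP\succeq\N$ implies $\Q\succeq\N$, and $\PP\succ\N$ implies $\Q\succ\N$.}

Assume $\PP\succeq\N$ and take $Z\in s(\PP\cup\N)\cap\PP$. If $Z=X$, Claim 2 for $Z$ and the menu $\PP\cup\N$ gives both conclusions. Otherwise $Z$ and $X$ are incomparable, as both lie in $\PP$. By Observation \ref{menus}.3 there are separated menus $\PP'$ and $\Q'$ with $Z\in\PP'\subseteq\PP$ and $X\in\Q'\subseteq\Q$. Claim 2 for $X$ and $\R$ gives $\Q'\succeq\PP'$. Claim 2 for $Z$ and $\PP\cup\N$ gives $\PP'\succeq\N$, strictly if $\PP\succ\N$. The three menus $\Q',\PP',\N$ are pairwise separated, so by Claim 1
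\begin{equation}\label{small}
\Q'\succeq\N,\quad\text{strictly if }\PP\succ\N.
\end{equation}
If $\Q\succ\N$ we are done. Otherwise take $W\in s(\Q\cup\N)\cap\N$. Claim 2 for $W$ and $\Q\cup\N$ gives $\N\succeq\Q'$, strictly if $\N\succ\Q$. By (\ref{small}), neither $\PP\succ\N$ nor $\N\succ\Q$ can hold. This proves the claim.

Following \cite{Richter66}, put $X\rightsquigarrow Y$ iff $X\in s(\R)$ and $Y\in\R$ for some menu $\R$, and let $\geq$ be the transitive closure of $\rightsquigarrow$. Then $s(\R)\subseteq\best(\R)$. By (\ref{stablemeet}), it remains to show that every member of $\best(\R)$ includes $c(\R)$.

Suppose $Y\in\best(\R)$ and $\alpha\in c(\R)\setminus Y$. Take $X\in s(\R)$, so that $\alpha\in X$, and take a shortest $\rightsquigarrow$-path from $Y$ to $X$. We obtain distinct remainders $X_0=X,X_1=Y,\ldots,X_{n-1}$ with $n\geq2$, and menus $\R_0=\R,\ldots,\R_{n-1}$, such that $X_i\in s(\R_i)$ and $X_{i+1}\in\R_i$ for all $i$. In particular, consecutive remainders are incomparable.

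Choose a finite $E\subseteq K$ that contains $\alpha$ and meets every non-empty difference $X_i\setminus X_j$. By Observation \ref{menus}.3 there are menus $\PP_i\subseteq\R_i$ and $\Q_i\subseteq\R_{i-1}$, both containing $X_i$, all of whose members agree with $X_i$ on $E$. Claim 2 gives $\PP_i\succeq\Q_{i+1}$ for all $i$, and $\PP_0\succ\Q_1$. Apply Claim 3 to $X_{i+1}$, $\R_{i+1}$, $\PP_{i+1}$, $\Q_{i+1}$ and $\N=\PP_i$. By contraposition it yields $\PP_i\succeq\PP_{i+1}$ for all $i$, and $\PP_0\succ\PP_1$.

Whenever $X_i$ and $X_j$ are incomparable, $\PP_i$ and $\PP_j$ are separated. For such pairs put $X_i\succeq X_j$ iff $\PP_i\succeq\PP_j$. By Claim 1, this relation on $(\{X_0,\ldots,X_{n-1}\},\subset)$ satisfies the hypotheses of Observation \ref{cycles}. Yet it has a cycle with a strict step, a contradiction.
\end{proof}

\begin{proof}[Proof for Theorem \ref{tmr}:]
\textit{From left to right:} By Theorem \ref{hansson} and Lemma \ref{sound}, only grounding needs checking. Let $c(\varphi\wedge\psi)\neq c(\psi)$. Then $\varphi$ is proper. If $\psi$ is improper, take $F=\emptyset$. Otherwise Lemma \ref{sound}.2 shows that $r(\varphi)\geq r(\psi)$ and that there is $X\in B(\varphi)\setminus B(\psi)$. By Lemma \ref{sound}.1, $X\vdash\psi$. Choose a finite $F\subseteq X$ with $F\vdash\psi$, and let $\varphi'=F\to\varphi$. Then $F\nvdash\varphi$, and Observation \ref{menus}.2 gives $r(\varphi')=r(\varphi)$ and $B(\varphi')\subseteq B(\varphi)$.

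If $\chi$ is proper and $r(\chi)>r(\varphi)$, then $c(\varphi\wedge\chi)=c(\varphi'\wedge\chi)=c(\chi)$. In all other cases $B(\varphi')\subseteq B(\varphi'\wedge\chi)\subseteq B(\varphi\wedge\chi)$, so $c(\varphi\wedge\chi)\subseteq c(\varphi'\wedge\chi)\subseteq c(\varphi')$. The required inclusions follow.

\textit{From right to left:} We first rank the sentences and then build best remainders from finite pieces. Unless stated otherwise, the inputs considered are proper.

\medskip
\textit{Step 1: ranking the sentences.} Put
\[
\varphi\trianglerighteq\psi\ \text{ iff }\ c(\varphi\wedge\psi)\neq c(\psi),\qquad
\varphi\vartriangleright\psi\ \text{ iff }\ c(\varphi\wedge\psi)\not\subseteq c(\psi).
\]
The second relation is included in the first. If $\sigma\vartriangleright\tau$, then $2$-factoring gives $c(\sigma\wedge\tau)=c(\sigma)\not\subseteq c(\tau)$. Moreover, for every $\chi$,
\begin{equation}\label{four}
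\sigma\vartriangleright\tau\quad\text{implies}\quad
\chi\trianglerighteq\sigma\ \text{ or }\ \sigma\vartriangleright\chi\ \text{ or }\ \tau\trianglerighteq\chi\ \text{ or }\ \chi\vartriangleright\tau.
\end{equation}
For if all four fail, then $c(\sigma)=c(\sigma\wedge\chi)\subseteq c(\chi)=c(\chi\wedge\tau)\subseteq c(\tau)$.

No $\trianglerighteq$-cycle contains a $\vartriangleright$-step. Length one is impossible, and lengths two to four are covered by cyclic factoring. Given a longer cycle $\varphi_0\vartriangleright\varphi_1\trianglerighteq\cdots\trianglerighteq\varphi_0$, apply (\ref{four}) to $\varphi_0\vartriangleright\varphi_1$ with $\chi=\varphi_3$. Each alternative yields a shorter cycle with a $\vartriangleright$-step.

Write $\varphi\gg\psi$ iff some $\trianglerighteq$-path from $\varphi$ to $\psi$ contains a $\vartriangleright$-step. This relation is transitive and irreflexive. By (\ref{four}), $\varphi\gg\psi$ implies $\varphi\gg\chi$ or $\chi\gg\psi$. So it is a strict weak order, and there is a map $v$ onto a linearly ordered set with $v(\varphi)>v(\psi)$ iff $\varphi\gg\psi$. Equivalent sentences have the same value, and $\varphi\trianglerighteq\psi$ implies $v(\varphi)\geq v(\psi)$. It follows that:
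\begin{enumerate}
\item[(V1)] If $v(\varphi)>v(\psi)$, then $c(\varphi\wedge\psi)=c(\varphi)$. If $v(\varphi)\geq v(\psi)$, then $c(\varphi\wedge\psi)\subseteq c(\varphi)$.
\item[(V2)] If $v(\varphi)>v(\psi)$, there are $\sigma$, $\tau$ and $\alpha\in c(\sigma)\setminus c(\tau)$ with $v(\varphi)\geq v(\sigma)>v(\tau)\geq v(\psi)$.
\end{enumerate}
We also claim:
\begin{enumerate}
\item[(V3)] $v(\varphi\wedge\psi)=\max(v(\varphi),v(\psi))$.
\end{enumerate}
For $\sigma,\tau,\alpha$ as in (V2), (V1) gives:
\begin{enumerate}
\item[(a)] If $v(\chi)\leq v(\tau)$, then $\alpha\in c(\chi\wedge\sigma)\setminus c(\chi\wedge\tau)$.
\item[(b)] If $v(\chi)\geq v(\sigma)$, then $c(\chi\wedge\sigma)\subseteq c(\chi)=c(\chi\wedge\tau)$.
\end{enumerate}
Let $\theta=\varphi\wedge\psi$. Suppose $v(\theta)$ exceeds the maximum, and apply (V2) to this inequality. By (a) for $\varphi$ and $\psi$, and $2$-factoring for $(\varphi\wedge\sigma)\wedge(\psi\wedge\sigma)$ and $(\varphi\wedge\tau)\wedge(\psi\wedge\tau)$, we get $\alpha\in c(\theta\wedge\sigma)\setminus c(\theta\wedge\tau)$. This contradicts (b) for $\theta$. Suppose instead that, say, $v(\varphi)>v(\theta)$, and apply (V2) to this inequality. By (V1), $c(\theta)=c(\varphi)$, so (b) for $\varphi$ gives $c(\varphi\wedge\sigma)\subseteq c(\theta)=c(\varphi\wedge\tau)$. By $2$-factoring for $\theta\wedge(\varphi\wedge\sigma)$ and $\theta\wedge(\varphi\wedge\tau)$, we get $c(\theta\wedge\sigma)\subseteq c(\theta)=c(\theta\wedge\tau)$. This contradicts (a) for $\theta$, and (V3) is proved.

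In particular, $v(F\to\varphi)\leq v(\varphi)$ whenever $F\nvdash\varphi$, since $\varphi$ is equivalent to $\varphi\wedge(F\to\varphi)$. Call a finite $F\subseteq K$ \textit{free} for $\varphi$ iff $F\nvdash\varphi$ and $v(F\to\varphi)=v(\varphi)$. The empty set is free. If $F$ is free for $\varphi$ and $G$ is free for $F\to\varphi$, then $F\cup G$ is free for $\varphi$.

\medskip
\textit{Step 2: every set $F$ supplied by grounding is free for $\varphi$.} Let $\varphi'=F\to\varphi$. The first inclusion in grounding gives $c(\varphi)\subseteq c(\varphi')$, by taking $\chi=\top$. Together with this, the two inclusions give, respectively,
\begin{equation}\label{transfer}
\varphi\vartriangleright\chi\ \text{ implies }\ \varphi'\vartriangleright\chi,\qquad
\chi\vartriangleright\varphi'\ \text{ implies }\ \chi\vartriangleright\varphi.
\end{equation}
Suppose $v(\varphi)>v(\varphi')$, take $\sigma,\tau,\alpha$ from (V2), and put $\tau^*=\tau\wedge\varphi'$. By (V3) and (V1), $v(\tau^*)=v(\tau)$, $\alpha\notin c(\tau^*)$ and $\alpha\in c(\sigma\wedge\tau^*)$. So $\sigma\vartriangleright\tau^*$. Grounding for $\sigma$ and $\tau^*$ supplies a set $G$ with $G\vdash\tau^*$, and hence $G\vdash\varphi'$. Let $\sigma'=G\to\sigma$. The first half of (\ref{transfer}), for $\sigma$ and $\sigma'$, gives $\sigma'\vartriangleright\tau^*$. Hence $v(\sigma')>v(\varphi')$, and $c(\sigma'\wedge\varphi')=c(\sigma')$. This set includes $G$, by (\ref{between}) and Observation \ref{menus}.2, whereas $c(\varphi')$ does not, by success. Thus $\sigma'\vartriangleright\varphi'$. The second half of (\ref{transfer}) now gives $v(\sigma')>v(\varphi)\geq v(\sigma)\geq v(\sigma')$, a contradiction.

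\medskip
\textit{Step 3: finding free sets.} We show:
\begin{enumerate}
\item[(F1)] If $v(\psi)<v(\varphi)$, then $F\vdash\psi$ for some $F$ free for $\varphi$.
\item[(F2)] If $v(\psi)\leq v(\varphi)$ and $\beta\in K\setminus c(\varphi)$, then $F\cup\{\beta\}\vdash\psi$ for some $F$ free for $\varphi$.
\item[(F3)] If $F$ is free for $\varphi$, then $F\cup c(\varphi)\nvdash\varphi$.
\item[(F4)] If $\beta\in c(\varphi)$, then $\{\beta\}$ is free for $\varphi$.
\end{enumerate}
For (F1), take $\sigma,\tau,\alpha$ from (V2). Put $\psi^*=\psi\wedge\tau$ if $\alpha\in c(\varphi)$, and $\psi^*=\psi\wedge\sigma$ otherwise. By (V1) and (V3), $\alpha\in c(\varphi\wedge\psi^*)\setminus c(\psi^*)$ in the first case, and $\alpha\in c(\psi^*)\setminus c(\varphi\wedge\psi^*)$ in the second. Apply grounding to $\varphi$ and $\psi^*$, and use Step 2.

For (F2), take $F=\emptyset$ if $\beta\vdash\psi$. Otherwise $\psi^*=\beta\to\psi$ is proper and $v(\psi^*)\leq v(\varphi)$. We have $\beta\in c(\psi^*)$ by (\ref{between}), and $\beta\notin c(\varphi\wedge\psi^*)$ by (V1). Again apply grounding and Step 2.

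For (F3), let $\varphi'=F\to\varphi$. By (V1), $c(\varphi)=c(\varphi'\wedge\varphi)\subseteq c(\varphi')$, so $c(\varphi)\nvdash\varphi'$ by success.

For (F4), $\beta\nvdash\varphi$ by success. If $v(\beta\to\varphi)<v(\varphi)$, then (F1) gives a free $F$ with $F\cup\{\beta\}\vdash\varphi$, contrary to (F3).

\medskip
\textit{Step 4: building remainders.} For each value $\ell$ of $v$ let
\[
D_\ell=\{X\subseteq K\mid X\nvdash\psi\text{ for some }\psi\text{ with }v(\psi)\leq\ell\}.
\]
These families are closed under subsets and increase with $\ell$. Call $X$ \textit{$\ell$-ideal} iff it is a maximal member of $D_\ell$ and belongs to no $D_m$ with $m<\ell$. We claim that every $F_0$ free for $\varphi$ is included in a $v(\varphi)$-ideal member of $K\rem\varphi$. The construction is in the style of \cite{RS50}.

Since $\mathcal{L}$ is countable, we can enumerate all $\psi$ with $v(\psi)<v(\varphi)$ together with all pairs $(\psi,\beta)$ with $v(\psi)\leq v(\varphi)$ and $\beta\in K$. We build a chain $F_0\subseteq F_1\subseteq\cdots$ of sets free for $\varphi$. At stage $k$ let $\varphi_k=F_k\to\varphi$, and add to $F_k$ a set free for $\varphi_k$ as follows. If the $k$th item is $\psi$, use (F1) to get $F_{k+1}\vdash\psi$. If it is $(\psi,\beta)$ and $\beta\in c(\varphi_k)$, use (F4) to get $\beta\in F_{k+1}$. If it is $(\psi,\beta)$ and $\beta\notin c(\varphi_k)$, use (F2) to get $F_{k+1}\cup\{\beta\}\vdash\psi$.

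Let $X$ be the union of the chain. By compactness, $X\nvdash\varphi$. By construction, $X$ implies every $\psi$ with $v(\psi)<v(\varphi)$, and for $\beta\in K\setminus X$ the set $X\cup\{\beta\}$ implies every $\psi$ with $v(\psi)\leq v(\varphi)$. This proves the claim.

Let $I(\varphi)$ be the set of $v(\varphi)$-ideal members of $K\rem\varphi$. It is non-empty, and we show that $c(\varphi)=\bigcap I(\varphi)$. If $\beta\in K\setminus c(\varphi)$, then (F2) with $\psi=\varphi$ and the claim give a member of $I(\varphi)$ that lacks $\beta$. Conversely, let $X\in I(\varphi)$ and $\beta\in K\setminus X$. Take a finite $F\subseteq X$ with $F\cup\{\beta\}\vdash\varphi$. Since $X\nvdash F\to\varphi$ and $X$ is $v(\varphi)$-ideal, $v(F\to\varphi)\geq v(\varphi)$. So $F$ is free for $\varphi$, and $\beta\notin c(\varphi)$ by (F3).

\medskip
\textit{Step 5: the relation.} Let $U(X)=\{\ell\mid X\in D_\ell\}$. These sets are upward closed, and hence linearly ordered by inclusion. Call a set \textit{ideal} iff it is $\ell$-ideal for some $\ell$. For remainders $X,Y$ put $Y\geq X$ iff either $U(Y)\subset U(X)$, or $U(Y)=U(X)$ and $Y$ is ideal or includes $X$.

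An ideal set has no proper superset within $K$ with the same value of $U$. This yields transitivity. The only case to check is $Z\geq Y\geq X$ with equal values of $U$ and $Z$ not ideal. Then $Y\subseteq Z$, so $Y$ is not ideal either, and $X\subseteq Y\subseteq Z$. It also yields the maximizing property. If $X\subset Y$, then $U(Y)\subseteq U(X)$, and in case of equality $X$ is not ideal. So $Y>X$.

Finally, every $Y\in K\rem\varphi$ has $U(Y)\supseteq\{\ell\mid\ell\geq v(\varphi)\}$, with equality for $Y\in I(\varphi)$. So $I(\varphi)\subseteq\best(K\rem\varphi)$. Conversely, let $Y$ be best and $X\in I(\varphi)$. Then $U(Y)=U(X)$, and $Y$ is ideal or includes $X$. In the first case $Y\in I(\varphi)$, and in the second $Y=X$. Thus $\best(K\rem\varphi)=I(\varphi)$, and $\div$ is TMR.
\end{proof}

\begin{proof}[Proof for Theorem \ref{borel}:]
An elementary postulate defines a Borel set of operators, since its quantifiers correspond to countable unions and intersections. So the second assertion follows from the first. We use two classical facts \cite{Kechris95}. The set of trees $T\subseteq\omega^{<\omega}$ with an infinite branch is not Borel. Every non-empty compact metrizable zero-dimensional space without isolated points is homeomorphic to $2^\omega$. We construct a base $K$ and a Borel map $T\mapsto\div_T$ such that $\div_T$ is TR iff the tree $T$ has an infinite branch.

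\textit{Coding branches.} Let $Z$ be the space of pairs $(T,x)$ with $T\subseteq\omega^{<\omega}$ and $x\in(2^\omega)^\omega$. We view it as $2^J$, where $J$ is the disjoint union of $\omega^{<\omega}$ and $\omega\times\omega$. Let $H_T=\{T\}\times(2^\omega)^\omega$. Fix pairwise disjoint countable dense sets $S_0,S_1,\ldots\subseteq2^\omega$, and put
\[
E_k=\{(T,x)\mid\text{some }s\in T\text{ of length }k\text{ has }x_i\in S_{s(i)}\text{ for all }i<k\}.
\]
Each $E_k$ is a countable union of closed sets. Write $E_k=\bigcup_nE_{k,n}$ with closed sets $E_{k,0}\subseteq E_{k,1}\subseteq\cdots$, and let $E=\bigcap_kE_k$. If $T$ has an infinite branch $f$, then $E\cap H_T$ includes $\{T\}\times\prod_iS_{f(i)}$ and is dense in $H_T$. If $T$ has none, then $E\cap H_T=\emptyset$, because the sets $S_m$ are disjoint.

\textit{The base.} Let $M$ be the one-point compactification of $\omega\times(\omega+1)$, where $\omega$ is discrete and $\omega+1$ has the order topology. Let $W^-$ be obtained from $Z\times M$ by deleting the points $(z,(k,n))$ with $n<\omega$ and $z\notin E_{k,n}$. The deleted points form an open set. Let $W$ be the topological sum of $Z$ and $W^-$, and let $\pi:W\to Z$ be the identity on $Z$ and the projection on $W^-$.

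The space $W\times2^\omega$ is homeomorphic to the space of valuations of $\mathcal{L}$. So there is a continuous open map $h$ from the valuations onto $W$. For every clopen $C\subseteq W$ there is a sentence whose set of models is $h^{-1}[C]$, and we say that it \textit{expresses} $C$. For every $\varphi$, the image $C_\varphi$ of the set of models of $\neg\varphi$ is clopen, and every clopen subset of $W$ has this form.

Let $K$ consist of sentences $a_{i,j}$ expressing $\{w\mid\pi(w)(i)=j\}$, for $i\in J$ and $j<2$, and sentences $b_{k,n}$ expressing $E_{k,n}\times\{(k,n)\}$, for $k,n<\omega$. Let $t(w)$ be the set of members of $K$ that are true at the valuations mapped to $w$. Then $K\rem\varphi$ consists of the maximal members of $\{t(w)\mid w\in C_\varphi\}$. Put $X_z=\{a_{i,z(i)}\mid i\in J\}$. If $w=(z,(k,n))$ with $n<\omega$, then $t(w)=X_z\cup\{b_{k,n}\}$. For all other $w$, $t(w)=X_{\pi(w)}$. Points with different images under $\pi$ have incomparable values of $t$.

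The set $O_\varphi=(C_\varphi\cap Z)\setminus\pi[C_\varphi\cap W^-]$ is open in $Z$, and
\begin{equation}\label{open}
\text{for }z\in E:\qquad X_z\in K\rem\varphi\ \text{ iff }\ z\in O_\varphi.
\end{equation}
Indeed, if $z\in E$, then for every $k$ the point $(z,(k,n))$ lies in $W^-$ for all large finite $n$. So if the open set $C_\varphi$ contains any point $(z,m)$, it contains some $(z,(k,n))$ with $n<\omega$, and $X_z$ is not maximal. If it contains no point $(z,m)$, then $X_z\in K\rem\varphi$ iff $z\in C_\varphi$.

\textit{The operators.} Put $K\div_T\varphi=K$ for improper $\varphi$, and otherwise
\[
K\div_T\varphi=
\begin{cases}
\bigcap\{X_z\mid z\in O_\varphi\cap H_T\}&\text{if }O_\varphi\cap H_T\neq\emptyset,\\
\bigcap(K\rem\varphi)&\text{otherwise.}
\end{cases}
\]
For open $O\subseteq Z$, the set of $T$ with $O\cap H_T\neq\emptyset$ is open. For fixed $\beta$ and $\varphi$, the condition $\beta\in K\div_T\varphi$ is a Boolean combination of such conditions, with $O=O_\varphi$ and $O=\{z\in O_\varphi\mid\beta\notin X_z\}$. So the map is Borel.

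Suppose $T$ has an infinite branch. Take the total preorder with two levels whose upper level is $\{X_z\mid z\in E\cap H_T\}$. Let $\varphi$ be proper. If $O_\varphi\cap H_T=\emptyset$, then by (\ref{open}) all members of $K\rem\varphi$ are best. Otherwise $E$ is dense in $O_\varphi\cap H_T$, and the best members are the $X_z$ with $z\in O_\varphi\cap H_T\cap E$. Their intersection is $K\div_T\varphi$, since $\beta\notin X_z$ is an open condition on $z$. So $\div_T$ is TR.

Suppose $T$ has no infinite branch, and that $\div_T$ is generated by a transitive relation $\geq$. Take $\varphi$ with $C_\varphi=Z$. Then $K\rem\varphi=\{X_y\mid y\in Z\}$. Let $X_z$ be a best member. It includes $K\div_T\varphi=\bigcap\{X_y\mid y\in H_T\}$, so $z\in H_T$. Hence $z\notin E_k$ for some $k$. Fix a coordinate $i\in\omega\times\omega$ of the $x$-part, let $N=\{y\in Z\mid y(i)=z(i)\}$, and take $\psi$ with
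\[
C_\psi=(Z\setminus N)\cup\{(y,(k,n))\in W^-\mid y\in N,\ n\leq\omega\}.
\]
The only point of $C_\psi$ over $z$ is $(z,(k,\omega))$, so $X_z\in K\rem\psi$. Moreover, $O_\psi=Z\setminus N$ meets $H_T$, so $a_{i,1-z(i)}\in K\div_T\psi$. Every best member of $K\rem\psi$ contains this sentence, and is therefore of the form $X_y$ with $y\notin N$. Since $X_z\geq X_y$, transitivity makes $X_z$ best in $K\rem\psi$. But $z\in N$, a contradiction.
\end{proof}

\begin{proof}[Proof for Theorem \ref{revision}:]
By Observation \ref{recover}, $\div$ is the contraction step in every presentation of $\cro$. By Theorems \ref{hansson}, \ref{tr} and \ref{tmr}, the conditions on $\div$ say that it is TR or TMR, respectively. For both parts it remains to show that $\cro$-loop holds iff the expansion step can be generated by transitive relations.

\textit{From left to right:} Assume the antecedent of $\cro$-loop. Put $O_i=K\cro A_i$ and $\mathcal{B}_i=\best(K\bowtie A_i)$, so that $O_i=\bigcup\mathcal{B}_i$. Let $\mathcal{B}'_i=\mathcal{B}_i\setminus\{K\}$ if $O_i\neq K$, and $\mathcal{B}'_i=\mathcal{B}_i=\{K\}$ otherwise. Then $\mathcal{B}'_i$ is non-empty and has union $O_i$. From $O_{i+1}\in K\bowtie A_i$ we get $\mathcal{B}'_{i+1}\subseteq K\bowtie A_i$, because every $Y$ with $K\subset Y\subseteq K\cup A_i$ meets $A_i$. So each member of $\mathcal{B}'_i$ is at least as good as each member of $\mathcal{B}'_{i+1}$. Going round the cycle, the converse holds too. Hence $\mathcal{B}'_{i+1}\subseteq\mathcal{B}_i$ and $O_{i+1}\subseteq O_i$ for all $i$, so all $O_i$ are equal.

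\textit{From right to left:} Let $\meo$ be the expansion step of some presentation, and fix $K$. For harmless $A$ we have $K\cro A=K\meo A\in K\bowtie A$. For each such $A$, declare $K\cro A$ to be above every other member of $K\bowtie A$. By $\cro$-loop this relation is acyclic, so it extends to a linear order on the subsets of $\mathcal{L}$. For non-empty $A$ let $K\meo'A$ be the greatest member of the finite family $K\bowtie A$, and let $K\meo'\emptyset=K$. Doing this for every $K$ defines a partial expansion $\meo'$ generated by transitive relations.

It agrees with $\meo$ on harmless and empty inputs. For any other input, $K\bowtie A$ has no consistent member. So $\meo'$ is consistency-preserving. By Observation \ref{recover}, (\ref{levi}) applies the expansion only to harmless or empty inputs. Thus $\div$ and $\meo'$ generate $\cro$.
\end{proof}

\begin{thebibliography}{99}
\small

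\bibitem{AGM85} Alchourr\'on, C.~E., G\"ardenfors, P., and Makinson, D. (1985). On the logic of theory change: Partial meet contraction and revision functions. \textit{Journal of Symbolic Logic}, 50:510--530.

\bibitem{AM81} Alchourr\'on, C.~E. and Makinson, D. (1981). Hierarchies of regulations and their logic. In Hilpinen, R., editor, \textit{New Studies in Deontic Logic}, pages 125--148. Reidel.

\bibitem{BenNaim06} Ben-Naim, J. (2006). Lack of finite characterizations for the distance-based revision. arXiv:cs/0606082.

\bibitem{DP15} Delgrande, J.~P. and Peppas, P. (2015). Belief revision in Horn theories. \textit{Artificial Intelligence}, 218:1--22.

\bibitem{FGR17} Ferm\'e, E., Garapa, M., and Reis, M.~D.~L. (2017). On ensconcement and contraction. \textit{Journal of Logic and Computation}, 27.

\bibitem{FH94} Fuhrmann, A. and Hansson, S.~O. (1994). A survey of multiple contractions. \textit{Journal of Logic, Language and Information}, 3:39--76.

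\bibitem{Gallai67} Gallai, T. (1967). Transitiv orientierbare Graphen. \textit{Acta Mathematica Academiae Scientiarum Hungaricae}, 18:25--66.

\bibitem{Hansson93a} Hansson, S.~O. (1993). Reversing the Levi identity. \textit{Journal of Philosophical Logic}, 22:637--669.

\bibitem{Hansson93b} Hansson, S.~O. (1993). Theory contraction and base contraction unified. \textit{Journal of Symbolic Logic}, 58:602--625.

\bibitem{Hansson99} Hansson, S.~O. (1999). \textit{A Textbook of Belief Dynamics}. Kluwer.

\bibitem{Kechris95} Kechris, A.~S. (1995). \textit{Classical Descriptive Set Theory}. Springer.

\bibitem{KLM90} Kraus, S., Lehmann, D., and Magidor, M. (1990). Nonmonotonic reasoning, preferential models and cumulative logics. \textit{Artificial Intelligence}, 44:167--207.

\bibitem{RS50} Rasiowa, H. and Sikorski, R. (1950). A proof of the completeness theorem of G\"odel. \textit{Fundamenta Mathematicae}, 37:193--200.

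\bibitem{Ribeiro24} Ribeiro, J.~S. (2024). Semantic constructions for belief base contraction: Partial meet vs smooth kernel. In \textit{Proceedings of KR 2024}.

\bibitem{Richter66} Richter, M.~K. (1966). Revealed preference theory. \textit{Econometrica}, 34:635--645.

\bibitem{Rott93} Rott, H. (1993). Belief contraction in the context of the general theory of rational choice. \textit{Journal of Symbolic Logic}, 58:1426--1450.

\bibitem{TY14} Tur\'an, G. and Yaggie, J. (2014). Non-characterizability of belief revision: An application of finite model theory. arXiv:1403.6512.

\bibitem{Zhang18a} Zhang, L. (2018). Choice revision. arXiv:1804.07602.

\bibitem{Zhang18b} Zhang, L. (2018). Choice revision on belief bases. arXiv:1805.01325.

\end{thebibliography}

\end{document}
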